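# Space–Query Tradeoffs for Quantum Approximate $k$-Minimum Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact values, the set of the $k$ smallest among $n$ numbers is described by one index, and testing membership in it takes two queries. We show that no such description exists for the approximate oracles of Gao, Ji, and Wang (2024). Let the oracle have precision $\varepsilon$ and the set have tolerance $\alpha$, where $3\varepsilon\le\alpha\le1/10$. If membership in some fixed approximate minimum index set can be decided from $s$ stored bits and $t\ge1$ quantum queries, then $st=\Omega(\varepsilon K/\alpha)$. Here $K=k\ln(n/k)$ for weak sets and $K=\Theta(\ln\binom nk)$ for strong sets. Both bounds are attained up to constant factors and $O(\log(n/\alpha))$ additional bits, which separates the two notions for $k$ close to $n$. We also bound quantum storage and average query cost. As an application, for $k\le n/2$ and $\rho\le1/5$, finding the same set in repeated runs, for all but a $\rho$ fraction of random seeds, needs $\Omega(\sqrt{nk}+\varepsilon K/(\alpha\rho))$ queries. This is tight up to logarithmic factors in the first term.

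## 1. Introduction

Dürr, Heiligman, Høyer, and Mhalla [DHHM06] showed that finding the $k$ smallest of $n$ exact values takes $\Theta(\sqrt{nk})$ quantum queries for $k\le n/2$. In many applications the values come from phase or amplitude estimation, so a query returns a superposition of estimates. Gao, Ji, and Wang [GJW24] modeled this input by an *approximate oracle*. They defined weak and strong approximate minimum index sets and found both with $\widetilde O(\sqrt{nk})$ queries. For $k=1$, Bae [Bae26] has since removed the logarithmic factor.

These results suggest that an approximate oracle is as good as an exact one. However, an algorithm that calls $k$-minimum finding must also use the resulting set, for example to mark or hide its elements in superposition. With exact values this is nearly free: remember the index of the $k$-th smallest value and compare against it. With estimates, two executions of the same comparison may disagree. The algorithms of [GJW24] keep the selected indices in a data structure $\mathsf{QSet}$. This leads to the following question.

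> *How much memory is needed to hold an approximate minimum index set when the oracle remains available?*

We determine the tradeoff between memory and queries. When the tolerance is a constant multiple of the precision and a test makes $O(1)$ queries, storing a strong set explicitly is optimal up to a constant factor.

### 1.1. Membership Schemes

A *membership scheme* examines the oracle at no cost, chooses a valid set $S$, and keeps a record of $s$ bits. Given the record and an index $i$, it must decide whether $i\in S$ with bounded error, using $t$ queries. The scheme may choose whichever valid set is easiest to store. Write

$$K_{\rm w}=k\ln\frac nk,\qquad K_{\rm s}=k\ln\frac nk+(n-k)\ln\frac n{n-k}.$$

We let $K$ denote $K_{\rm w}$ for weak sets and $K_{\rm s}$ for strong sets.

**Table 1.** Record size with a sufficiently large constant number of queries per test. Here $\varepsilon,\alpha$ are constants with $3\varepsilon\le\alpha\le1/10$, and $m=\min\{k,n-k\}\ge\log n$.

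| Oracle | Set | $k\le n/2$ | $k>n/2$ |
|---|---|---|---|
| Exact or bounded-error | Exact | $O(\log n)$ | $O(\log n)$ |
| Approximate | Weak | $\Theta(m\log(n/m))$ | $\Theta(m)$ |
| Approximate | Strong | $\Theta(m\log(n/m))$ | $\Theta(m\log(n/m))$ |

### 1.2. Main Results

**Theorem 1.1** (Space–Query Tradeoff, from Theorems 5.2, 6.3 and 6.4). *Let $1\le k<n$, $3\varepsilon\le\alpha\le1/10$ and $t\ge1$. Consider membership schemes for weak or strong $(k,\alpha)$-approximate minimum index sets, given an approximate oracle of precision $\varepsilon$.*

- **Worst-case cost.** *With $t$ queries per test, $\Omega(\varepsilon K/(\alpha t))$ bits are necessary. With $O(t)$ queries, $O(\varepsilon K/(\alpha t)+\log(n/\alpha))$ bits suffice.*
- **Quantum records.** *With $t$ queries per test, a quantum record needs $\Omega(\varepsilon K/(\alpha t\log n))$ qubits.*
- **Average cost.** *Let $k=\lfloor n/2\rfloor$, $\alpha=O(\varepsilon)$, and $C\log(n/\alpha)\le s\le n/C$ for a large constant $C$. With $s$ bits, the optimal Las Vegas query cost of a test, averaged over the index, is $\Theta(\log(n/s))$.*

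*The lower bounds hold even for oracles that never fail. The upper bounds allow failure probability $1/3$.*

For $k=n-\lfloor\sqrt n\rfloor$, Table 1 gives $\Theta(\sqrt n)$ bits for weak sets and $\Theta(\sqrt n\log n)$ bits for strong sets. To our knowledge, this is the first separation in complexity between the two notions.

The third item exhibits a logarithm that cannot be removed. For bounded-error oracles, purifiers [BJ25] eliminate the logarithmic cost of error reduction in very little space. For approximate oracles, constant average cost needs a linear number of bits.

### 1.3. Techniques

All the lower bounds come from one volume inequality. Draw the values from an exponentially increasing density, and raise the selected values slightly. Selected values are far from the top of the range, so the raised input still lies in the support, and it is much more probable. Hence many inputs are raised to the same point. These inputs have different selected sets but almost equal oracles, so the record must tell them apart. For average cost, we give these inputs weights that satisfy a Kraft inequality, and sum over all sizes of the shift.

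The matching schemes describe the set by two thresholds and an interval of indices. Only answers for values near a threshold are stored. A weak set leaves more freedom in placing the lower threshold, which accounts for the separation.

### 1.4. Applications

**Consistent $k$-minimum finding.** Remark 1.2 of [GJW24] reports that the $k$-minimum routine of [GJLW23] relied on an incorrect error reduction for consistent amplitude estimation. The repair in [GJW24] does not promise the same output in different runs. Theorem 7.2 determines the cost of that promise. For $k\le n/2$, $\alpha=\Theta(\varepsilon)$ and a fraction $\rho\le1/5$ of bad seeds, the bound $\widetilde O(\sqrt{nk})$ acquires an unavoidable term $\Theta(k\log(n/k)/\rho)$.

**Expectations and ground state energies.** The tradeoff persists in both applications of [GJW24], even when the algorithm can query the underlying block-encodings.

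## 2. Preliminaries

### 2.1. Notations

Throughout, $1\le k<n$ and $0<3\varepsilon\le\alpha\le1/10$. We write $v_{(j)}$ for the $j$-th smallest coordinate of $v$, and $v^S_{(j)}$ for the $j$-th smallest coordinate with index in $S$. For $m=\min\{k,n-k\}$, the inequalities $x\ln2\le\ln(1+x)\le x$ on $[0,1]$ give

$$m\ln\frac nm\le K_{\rm s}\le\frac52m\ln\frac nm,\qquad m\ln2\le K_{\rm w}\le m\ \text{ if }k>n/2.\tag{1}$$

**Definition 2.1** ([GJW24]). Let $v\in[0,1]^n$. A unitary $V=\sum_i|i\rangle\langle i|\otimes V_i$ is an *$(\varepsilon,\delta)$-approximate oracle* for $v$ if, for each $i$, measuring the value register of $V_i|0\rangle$ gives a number within $\varepsilon$ of $v_i$ with probability at least $1-\delta$. Ancillas are allowed.

A $k$-element set $S\subseteq[n]$ is a *weak* $(k,\alpha)$-approximate minimum index set if $v^S_{(j)}\le v_{(j)}+\alpha$ for all $j\in[k]$. It is *strong* if $v_i\le v_j+\alpha$ for all $i\in S$ and $j\notin S$.

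This form of the weak definition is equivalent to the original by [GJW24, Proposition A.1]. Strong sets are weak by [GJW24, Proposition 4.6]. We call a set *valid* if it meets the notion under discussion.

### 2.2. Concepts in Quantum Computing

A query is a controlled call to $V$ or $V^\dagger$. All other operations are free, and measurements are deferred.

Let $\psi_j$ be the state before the $j$-th query, and let $\Pi$ project onto the subspace where the control is on. The *Las Vegas cost* [BY23] on $V$ is $L=\sum_j\|\Pi\psi_j\|^2$. It is at most the worst-case number of queries. For an algorithm that stops according to measurement outcomes, it is also at most the expected number.

**Lemma 2.2** (Hybrid Argument [BBBV97, BY23]). *Suppose an outcome of an algorithm has probability at least $2/3$ on $V$ and at most $1/3$ on $V'$. Then the two Las Vegas costs satisfy $\|V-V'\|\sqrt{LL'}\ge1/18$.*

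*Proof.* The inner product of the two states starts at $1$ and ends with modulus at most $2\sqrt2/3<17/18$. The $j$-th query changes it by at most $\|V-V'\|\,\|\Pi\psi_j\|\,\|\Pi\psi'_j\|$. Sum over $j$ and apply Cauchy–Schwarz. ∎

We also use three published results.

- **Sauer–Shelah lemma.** A family of subsets of $[n]$ with VC dimension $D$ has at most $(n+1)^D$ members.
- **Random access codes** [Nay99]. Encoding $D$ bits so that each is recoverable with probability $p>1/2$ takes at least $(1-H_2(p))D$ qubits, where $H_2$ is the binary entropy.
- **Strong set finding** [GJW24, Theorem 6.1 and Proposition 3.3]. Given an $(\varepsilon,1/4)$-approximate oracle, a strong $(k,O(\varepsilon))$-approximate minimum index set can be found with probability $0.9$ using $\widetilde O(\sqrt{nk})$ queries.

## 3. Membership Schemes

**Definition 3.1.** An *$s$-bit membership scheme* is a family of quantum query algorithms $\mathsf A_{r,i}$, indexed by $r\in\{0,1\}^s$ and $i\in[n]$. To each $v$ and each $(\varepsilon,1/3)$-approximate oracle $V$ for $v$, it assigns a record $r$ and a valid set $S$ such that

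$$\Pr\big[\mathsf A^V_{r,i}=\mathbf 1_S(i)\big]\ge2/3\qquad\text{for every }i\in[n].$$

In a scheme with *quantum records*, the record is an $s$-qubit state, and each test receives a fresh copy.

A test may query any indices and use unlimited workspace. The definition restricts how the set is represented. It does not restrict the algorithm that finds it.

### 3.1. Comparisons with Earlier Work

**Data structures.** The model follows systematic data structures [GM07], where a short record supplements access to the input. Wang, Xu, and Zhang [WXZ26] perform exact $k$-minimum finding without QRAM. Our bounds concern the number of stored bits, however they are accessed.

**Geometry of rounding.** The closest predecessor of our volume inequality is the neighborhood Sperner lemma of Vander Woude, Dixon, Pavan, Radcliffe, and Vinodchandran [VDP+23]. If no color of $[0,1]^d$ meets two opposite faces, it gives an $\ell_\infty$ ball of radius $\eta\le1/2$ that meets at least $(1+2\eta/3)^d$ colors.

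We borrow their idea of increasing volume and then applying the pigeonhole principle. Their lemma could replace ours in the worst-case bound for strong sets with $k=n/2$. Our inequality gives the right exponent for every $k$ and both notions. It also uses one input distribution for all radii, which the average-cost bound needs. For $k=1$, a related factor $\log n$ appears in the smoothness of soft-max functions [EMMZ20].

**Replicability.** Consistent quantum estimation with a shared seed goes back to Ta-Shma [Ta13]. Classically, Hopkins et al. [HIK+24] relate replicable estimation to isoperimetry, and Chen et al. [CBPV26] trade the number of possible outputs against the number of samples. Aaronson, Gur, and Li [AGL26] study pseudo-deterministic quantum query algorithms.

## 4. A Volume Inequality for Weak and Strong Sets

**Lemma 4.1** (Volume Inequality). *For either notion of validity and each integer $h\ge1$, there are a dimension $d$, a map $v:\mathbb Z^d\to[0,1/2]^n$, vectors $\sigma_S\in\{0,1\}^d$, and probability distributions $\mu,\nu_1,\dots,\nu_h$ on $\mathbb Z^d$ with the following properties.*

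1. *For all $a,a'$, we have $\|v(a)-v(a')\|_\infty\le(\alpha/h)\|a-a'\|_\infty$.*
2. *If $S$ is valid for $v(a)$ and $j\in[h]$, then*
$$\nu_j(a+j\sigma_S)\ge e^{jK/(240h)}\mu(a).$$

*Proof.* **Case 1: $k\le n/2$.** We only use that a valid set has size $k$ and satisfies $\max_{i\in S}v_i\le v_{(k)}+\alpha$. Take $d=n$, $\sigma_S=\mathbf 1_S$, and

$$v_i(a)=\frac\alpha h\min\{\max\{a_i,0\},3h\}.$$

Let $g=\lfloor n/k\rfloor\ge2$ and $\lambda=\frac14\ln g$. Let $\pi$ be the product distribution on $\{a:a_i\le3h\text{ for all }i\}$ given by

$$\pi(a)\propto\exp\Big(\frac\lambda{3h}\sum_ia_i\Big).$$

Under $\pi$, each coordinate is nonpositive with probability $p=e^{-\lambda}=g^{-1/4}$. Put $\Omega_\tau=\{a:a_{(k)}\le\tau\}$.

We first bound $\pi(\Omega_0)$. We have $(1-p)^{g-1}\le1/5$. For $g=2,3$ the left side is less than $0.16$, and for $g\ge4$ it is at most $e^{-p(g-1)}\le e^{-2}$. Hence $\xi=(1-p)^g$ satisfies $\xi\le\min\{\lambda,1\}/5$, and

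$$-\ln(1-\xi)\le\frac{\xi}{1-\xi}\le\frac\lambda4.$$

Choose $k$ disjoint groups of $g$ coordinates. If each group contains a nonpositive coordinate, then $a\in\Omega_0$. Therefore

$$\pi(\Omega_0)\ge(1-\xi)^k\ge e^{-k\lambda/4}.$$

Let $\kappa=k\lambda/(4h)$, and choose an integer $\tau\ge0$ maximizing $\ln\pi(\Omega_\tau)-\kappa\tau$. This expression is at least $-\kappa h$ at zero and never exceeds $-\kappa\tau$. Thus $\tau\le h$, and maximality gives

$$\pi(\Omega_{\tau+j})\le e^{\kappa j}\pi(\Omega_\tau)\qquad(j\ge1).$$

Define $\mu=\pi(\cdot\mid\Omega_\tau)$ and $\nu_j=\pi(\cdot\mid\Omega_{\tau+j})$.

Suppose $\mu(a)>0$ and $S$ is valid for $v(a)$. Every $i\in S$ has $a_i\le\tau+h\le2h$. So for $j\le h$, the point $a+j\mathbf 1_S$ lies in the support of $\pi$. It also lies in $\Omega_{\tau+j}$. Consequently,

$$\frac{\nu_j(a+j\mathbf 1_S)}{\mu(a)}\ge\exp\Big(\frac{\lambda kj}{3h}-\kappa j\Big)=\exp\Big(\frac{jk\ln g}{48h}\Big)\ge\exp\Big(\frac{jk\ln(n/k)}{96h}\Big),\tag{2}$$

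where we used $g\ge\sqrt{n/k}$. By (1), this proves the claim for both notions.

**Case 2: $k>n/2$, strong sets.** A set is strong for the vector $(3\alpha-v_i)_i$ exactly when its complement is strong for $v$. Apply Case 1 with $n-k$ in place of $k$, reflect the values, and let $\sigma_S$ be the indicator of the complement. The quantity $K_{\rm s}$ is unchanged.

**Case 3: $k>n/2$, weak sets.** Let $m=n-k$. On the first $d=2m$ coordinates, use Case 1 with parameters $(2m,m)$, adding $2\alpha$ to each value. Set the remaining $k-m$ values to zero. All values lie in $[0,5\alpha]$.

A weak set $S$ has $v^S_{(k-m)}\le\alpha$, so it contains all the zeros. Its other $m$ elements therefore have the property used in Case 1. Let $\sigma_S$ be the indicator of $S\cap[2m]$. The exponent in (2) becomes $jm\ln2/(96h)$, which is at least $jK_{\rm w}/(240h)$ by (1). ∎

We use the lemma in the following form. Suppose a valid set $S(a)$ is assigned to each $a$ in a set $G\subseteq\mathbb Z^d$. For fixed $j\in[h]$, define the *fibres*

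$$F_w=\{a\in G:a+j\sigma_{S(a)}=w\}.$$

**Corollary 4.2.** *Distinct points $a,a'$ of a fibre satisfy $S(a)\ne S(a')$ and $\|v(a)-v(a')\|_\infty\le\alpha j/h$. For every $f:G\to\mathbb R_{\ge0}$,*

$$\sum_{a\in G}\mu(a)f(a)\le e^{-jK/(240h)}\sup_w\sum_{a\in F_w}f(a).\tag{3}$$

*Proof.* In a fibre, $a-a'=j(\sigma_{S(a')}-\sigma_{S(a)})$, which gives the first assertion. For (3), use $\mu(a)\le e^{-jK/(240h)}\nu_j(w)$ for $a\in F_w$, and sum over $w$. ∎

## 5. Lower Bounds for Membership Schemes

Call a family of unitaries $(V_v)_{v\in[0,1/2]^n}$ *$\Lambda$-Lipschitz* if $\|V_v-V_{v'}\|\le\Lambda\|v-v'\|_\infty$.

**Proposition 5.1.** *There is a $(3/\varepsilon)$-Lipschitz family in which $V_v$ is an $(\varepsilon,0)$-approximate oracle for $v$.*

*Proof.* For $x=(j+f)\varepsilon$, with $j$ an integer and $0\le f<1$, let

$$|\phi_x\rangle=\cos(\pi f/2)\,|j\varepsilon\rangle+\sin(\pi f/2)\,|(j+1)\varepsilon\rangle.$$

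This is a continuous curve of speed $\pi/(2\varepsilon)$, and both estimates are within $\varepsilon$ of $x$. Encode the estimates orthogonally to the initial state, which we denote by $|\bot\rangle$. Put

$$R_x=I-2|u_x\rangle\langle u_x|,\qquad |u_x\rangle=(|\bot\rangle-|\phi_x\rangle)/\sqrt2.$$

Then $R_x|\bot\rangle=|\phi_x\rangle$, and $\|R_x-R_y\|\le2\|u_x-u_y\|\le3|x-y|/\varepsilon$. Take $V_v=\sum_i|i\rangle\langle i|\otimes R_{v_i}$. ∎

**Theorem 5.2** (Lower Bounds). *Consider a membership scheme with records of size $s$ that is correct on a $\Lambda$-Lipschitz family.*

*(a) If each test makes at most $t$ queries, then $s=\Omega\big(K/(1+\Lambda\alpha t)\big)$.*

*(b) With quantum records and at most $t$ queries per test, $s=\Omega\big(K/((1+\Lambda\alpha t)\log n)\big)$.*

*(c) With classical records and $1\le s\le K/480$, there is an input on which the Las Vegas costs of the $n$ tests satisfy*

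$$\sum_{i=1}^nL_i=\Omega\Big(\frac K{\Lambda\alpha}\log\frac Ks\Big).$$

*Proof.* In each part we take $G=\mathbb Z^d$, and $S(a)$ is the set that the scheme assigns to $V_{v(a)}$.

**(a)** Take $h=\lfloor18\Lambda\alpha t\rfloor+1$ and $j=1$. By (3) with $f=1$, some fibre $F$ has at least $e^{K/(240h)}$ points. Any two of its oracles satisfy $t\|V-V'\|<1/18$.

Suppose two points of $F$ had the same record. Their sets differ at some index, and the test for that index would contradict Lemma 2.2. Thus $2^s\ge e^{K/(240h)}$.

**(b)** Take $F$ as in (a). The sets $S(a)$ for $a\in F$ are distinct, so they shatter a set of $D\ge K/(240h\ln(n+1))$ indices.

Fix one oracle $V_0$ from $F$. Replacing any other oracle from $F$ by $V_0$ moves the purified final state of a test by less than $1/18$. Hence, for every $a\in F$, running test $i$ with $V_0$ on the record of $a$ returns $\mathbf 1_{S(a)}(i)$ with probability at least $11/18$. These measurements do not depend on $a$. The records therefore contain a random access code for $D$ bits, and $s=\Omega(D)$.

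**(c)** Let $P=\lfloor\log_2(K/(480s))\rfloor$ and $h=2^P$. Write $L_i(a)$ for the cost of test $i$ on the oracle and record of $a$. Fix $\ell\in\{0,\dots,P\}$, and set

$$j=2^{P-\ell},\qquad\theta_\ell=\frac{2^\ell}{18\Lambda\alpha},\qquad f(a)=\prod_{i=1}^n\frac1{1+L_i(a)^2/\theta_\ell^2}.$$

Let $\mathcal C$ consist of the points of one fibre that have one given record. We claim that $\sum_{a\in\mathcal C}f(a)\le1$.

For $b\in\{0,1\}$, let $q_i^b$ be the largest value of the $i$-th factor of $f(a)$ among those $a\in\mathcal C$ with $\mathbf 1_{S(a)}(i)=b$. Set $q_i^b=0$ if there is no such point. If the sets of $a,a'\in\mathcal C$ disagree at $i$, Lemma 2.2 gives $L_i(a)L_i(a')\ge\theta_\ell^2$. Moreover,

$$\frac1{1+x^2}+\frac1{1+y^2}\le1\qquad\text{whenever }xy\ge1.$$

So $q_i^0+q_i^1\le1$. Since the points of $\mathcal C$ have distinct sets,

$$\sum_{a\in\mathcal C}f(a)\le\prod_i(q_i^0+q_i^1)\le1,$$

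which proves the claim.

Now (3) gives $\mathbf E_\mu f\le2^s\exp(-2^{-\ell}K/240)$. By Jensen's inequality and the choice of $P$,

$$\mathbf E_\mu\sum_i\ln\Big(1+\frac{L_i^2}{\theta_\ell^2}\Big)\ge\frac{2^{-\ell}K}{240}-s\ge\frac{2^{-\ell}K}{480}.\tag{4}$$

For every $L\ge0$, comparing each term with the integral over $[\theta_\ell/2,\theta_\ell]$ gives

$$\sum_\ell\theta_\ell\ln\Big(1+\frac{L^2}{\theta_\ell^2}\Big)\le2\int_0^\infty\ln\Big(1+\frac{L^2}{\theta^2}\Big)d\theta=2\pi L.$$

The distribution $\mu$ does not depend on $\ell$. Multiplying (4) by $\theta_\ell$ and summing over $\ell$ therefore yields

$$2\pi\,\mathbf E_\mu\sum_iL_i\ge\frac{(P+1)K}{8640\,\Lambda\alpha}.\qquad∎$$

Substituting $\Lambda=3/\varepsilon$ proves the lower bounds of Theorem 1.1.

## 6. Optimal Membership Schemes

An approximate oracle does not determine $v_i$ beyond precision $\varepsilon$. It does determine a nearby number $x_i$ that can be measured as finely as we wish. We call these numbers *proxies*.

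**Lemma 6.1** (Proxies). *An $(\varepsilon,1/3)$-approximate oracle for $v$ determines numbers $x_i$ with $|x_i-v_i|\le1.05\varepsilon$ that admit the following procedures.*

- *$\mathsf{Compare}(i,y,\Delta)$ reports whether $x_i$ is below or above $y$. It is correct with probability at least $0.99$ if $|x_i-y|\ge\Delta$. It makes $O(1+\varepsilon/\Delta)$ queries and has Las Vegas cost $O(1+\varepsilon/\max\{|x_i-y|,\Delta\})$.*
- *$\mathsf{Estimate}(i,\Delta,\eta)$ returns $x_i$ within $\Delta$ except with probability $\eta\le1/2$, using $O((1+\varepsilon/\Delta)\log(1/\eta))$ queries.*

*Proof.* See Appendix A. ∎

We store the answers near a threshold by the usual probabilistic construction of universal sets.

**Lemma 6.2.** *Let $a,b\in[n]$. Every partial assignment to $n$ bits with at most $a$ ones and at most $b$ zeros has an extension that can be described by $O(a+a\ln(1+b/a)+\log n)$ bits.*

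*Proof.* A random string whose bits have mean $a/(a+b)$ extends the assignment with probability at least

$$\Big(\frac a{a+b}\Big)^a\Big(\frac b{a+b}\Big)^b\ge\Big(\frac a{e(a+b)}\Big)^a=:q.$$

There are at most $3^n$ partial assignments, and $3^ne^{-2n}<1$. So some list of $\lceil2n/q\rceil$ strings contains an extension of each. Fix such a list for every pair $a,b$. The description consists of $a$, $b$ and a position in the list. ∎

**Theorem 6.3** (Worst-Case Cost). *For either notion of validity and every $t\ge1$, there is a membership scheme with $O(t)$ queries per test and $O(\varepsilon K/(\alpha t)+\log(n/\alpha))$ bits.*

*Proof.* Put

$$M=\min\{\lceil t\alpha/\varepsilon\rceil,n\},\qquad\beta=\frac\alpha8,\qquad\Delta=\frac\beta{4(M+1)}.$$

Divide the line into *cells* $(4\Delta j,4\Delta(j+1)]$, $j\in\mathbb Z$. Every window $[c,c+\beta)$ contains $M$ consecutive cells. For a cell with center $y$, let $A(y)$ be the set of indices whose proxies lie in it. Let $N(y)=|\{i:x_i\le y\}|$.

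We will choose cell centers $y_-<y_+$ and a cyclic interval $J\subseteq[n]$ such that

$$S=\{i:x_i\le y_-\}\cup\{i\in J:x_i\le y_+\}\tag{5}$$

has size $k$ and is valid for $x$ with tolerance $2\beta$. Order statistics are $1$-Lipschitz in the $\ell_\infty$ norm. So, for either notion, $S$ is then valid for $v$ with tolerance $2\beta+2.1\varepsilon\le\alpha$.

To decide whether $x_i\le y$ for $y\in\{y_-,y_+\}$, proceed as follows.

1. If $\mathsf{Compare}(i,y-\Delta,\Delta)$ reports "below", answer yes.
2. Otherwise, if $\mathsf{Compare}(i,y+\Delta,\Delta)$ reports "above", answer no.
3. Otherwise, return bit $i$ of a stored string.

Except with probability $0.02$, the first two steps give no wrong answer, and the third is reached only when $|x_i-y|<2\Delta$. It is thus enough to store, by Lemma 6.2, one string that is correct on $A(y_-)$ and one that is correct on $A(y_+)\cap J$.

A test makes $O(1+\varepsilon/\Delta)=O(t)$ queries. Our centers will lie in $[-1,2]$, so $y_-$, $y_+$ and $J$ take $O(\log(n/\alpha))$ bits. Since $K\le n$, it remains to make the two strings cost $O(K/M+\log n)$ bits.

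**Case 1: $k\le n/2$.** Let $u=x_{(k)}$ and $\gamma=\ln(n/k)/M$. Fewer than $k$ proxies are below $u$. So some cell in $[u-\beta,u)$ has $|A(y_-)|\le k/M=O(k\gamma)$.

On $[u,u+\beta)$, the function $N$ lies between $k$ and $n$. Across one of the $M$ cells in this window, it grows by a factor of at most $e^\gamma$. The center $y_+$ of that cell satisfies

$$|A(y_+)|\le(e^\gamma-1)N(y_+).$$

Cut the cycle $[n]$ into $N(y_+)-N(y_-)$ arcs, each containing exactly one index with $y_-<x_i\le y_+$. Any $k-N(y_-)$ consecutive arcs form an interval $J$ for which $|S|=k$. A uniformly random such interval contains any given index with probability

$$\frac{k-N(y_-)}{N(y_+)-N(y_-)}\le\frac k{N(y_+)}.$$

Hence some $J$ has $|A(y_+)\cap J|\le k(e^\gamma-1)$.

If $\gamma\le1$, this is at most $2k\gamma$. If $\gamma>1$, note that at most $k$ of these indices have the answer yes, and apply Lemma 6.2 with $a=k$. In both cases the strings cost $O(k\gamma+\log n)$ bits, and $k\gamma\le K/M$.

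Finally, members of $S$ have proxies at most $y_+$, and all other proxies exceed $y_-$. So $S$ is strong for $x$ with tolerance $2\beta$, and therefore also weak.

**Case 2: $k>n/2$, strong sets.** Apply Case 1 to the values $1-v_i$ with parameter $n-k$, and take the complement.

**Case 3: $k>n/2$, weak sets.** Let $m=n-k$ and $u=x_{(k+1)}$. Fewer than $m$ proxies exceed $u$, so some cell in $[u,u+\beta)$ has $|A(y_+)|\le m/M$.

Consider the windows $W_\ell=[u-\ell\beta,u-(\ell-1)\beta)$ for $\ell=1,2,\dots$. Take the first one that holds fewer than $m$ proxies, and choose a cell in it with $|A(y_-)|\le m/M$. Since $N(y_-)\le k\le N(y_+)$, some initial interval $J$ gives $|S|=k$. The strings cost $O(m/M+\log n)$ bits, which suffices by (1).

To check validity, fix $j\le k$. There are three possibilities.

- If $x_{(j)}\le y_-$, then $x^S_{(j)}=x_{(j)}$.
- If $x_{(j)}\ge u-\beta$, then $x^S_{(j)}\le y_+\le x_{(j)}+2\beta$.
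- Otherwise $x_{(j)}\in W_\ell$ for some $\ell\ge2$, and $W_{\ell-1}$ holds at least $m$ proxies. As $S$ omits only $m$ indices, $x^S_{(j)}\le x_{(j+m)}\le x_{(j)}+2\beta$. ∎

**Theorem 6.4** (Average Cost). *For every $M\in[n]$, there is a membership scheme for strong sets with $O(n/M+\log(n/\alpha))$ bits whose Las Vegas costs satisfy, on every input,*

$$\frac1n\sum_iL_i=O\Big(1+\frac\varepsilon\alpha\log(2M)\Big).$$

*Proof.* Use the cells and tests of the preceding proof with this value of $M$, and let $u=x_{(k)}$. Let $y$ be the center of a uniformly random cell in $[u,u+\beta)$. Then $\mathbf E|A(y)|\le n/M$. For each $i$ and either sign, a harmonic sum gives

$$\mathbf E\,\frac\varepsilon{\max\{|x_i-y\pm\Delta|,\Delta\}}=O\Big(\frac{\varepsilon\log(2M)}{M\Delta}\Big)=O\Big(\frac\varepsilon\alpha\log(2M)\Big).$$

By Markov's inequality, for some center $y_+$ both $|A(y_+)|$ and the sum of these cost bounds are at most three times their expectations. Choose $y_-$ in $[u-\beta,u)$ in the same way. Take any interval $J$ for which the set (5) has size $k$. This set is strong as in Case 1, and Lemmas 6.1 and 6.2 give the stated costs. ∎

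Taking $M=\Theta(n/s)$ completes the proof of Theorem 1.1.

## 7. Applications

### 7.1. Consistent $k$-Minimum Finding

Instead of storing the set, one could find it again whenever it is needed.

**Definition 7.1.** An algorithm with a random classical seed is *$\rho$-consistent* if the following holds for every $v$ and every $(\varepsilon,1/3)$-approximate oracle for $v$. With probability at least $1-\rho$ over the seed, there is one valid set that the algorithm outputs with probability at least $2/3$.

**Theorem 7.2.** *Let $k\le n/2$ and $0<\rho\le1/5$. Every $\rho$-consistent algorithm for weak sets makes*

$$\Omega\Big(\sqrt{nk}+\frac{\varepsilon k\ln(n/k)}{\alpha\rho}\Big)$$

*queries in the worst case. There is a $\rho$-consistent algorithm for strong sets that makes*

$$\widetilde O(\sqrt{nk})+O\Big(\frac{\varepsilon k\ln(n/k)}{\alpha\rho}\Big)$$

*queries, where $\widetilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and $1/\rho$.*

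*Proof.* On exact Boolean inputs with $k$ zeros, the algorithm finds all the zeros with probability at least $8/15$. This takes $\Omega(\sqrt{nk})$ queries [DHHM06].

For the second term, suppose the algorithm makes $T$ queries and works on a $\Lambda$-Lipschitz family. The vector $2\alpha(\mathbf 1-\mathbf 1_S)$ has $S$ as its only valid set. Some seed is good for two different vectors of this form, so Lemma 2.2 gives $36\Lambda\alpha T\ge1$.

Apply Lemma 4.1 with $h=\lfloor18\Lambda\alpha T\rfloor+1\le54\Lambda\alpha T$. By averaging, some seed is good on a set $G$ with $\mu(G)\ge1-\rho$. Fix this seed, and let $S(a)$ be the likely output for $a\in G$. For $j=1$, Lemma 2.2 shows that each fibre has at most one point. By (3),

$$1-\rho\le e^{-K/(240h)}.$$

Thus $h\ge K/(480\rho)$, and

$$T=\Omega\big(K/(\Lambda\alpha\rho)\big).\tag{6}$$

Proposition 5.1 completes the lower bound. The algorithm is given in Appendix B. ∎

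### 7.2. Expectations and Ground State Energies

The two applications in [GJW24] have the following inputs. In the first, $v_i=\operatorname{tr}(O_i\varrho_i)$, with purified access to the states $\varrho_i$ and $1$-block-encodings of $0\preceq O_i\preceq I$. In the second, the $v_i$ are the eigenvalues of a $1$-block-encoded Hamiltonian with a known eigenbasis, which we normalize so that $0\preceq H\preceq I$.

**Theorem 7.3.** *In either problem, count queries to the given unitaries, and let $\alpha\le1/10$.*

- *For $t\ge1/\alpha$, a membership scheme with $t$ queries needs $\Omega(K/(\alpha t))$ bits. With $O(t)$ queries, $O(K/(\alpha t)+\log(n/\alpha))$ bits suffice.*
- *For $k\le n/2$ and $\rho\le1/5$, $\rho$-consistent finding needs $\Omega(K/(\alpha\rho))$ queries, and $\widetilde O(\sqrt{nk}/\alpha)+O(K/(\alpha\rho))$ suffice.*

*Proof.* Take $O_i=v_iI$ with fixed states, or $H=\operatorname{diag}(v)$. The block-encodings

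$$\sum_i|i\rangle\langle i|\otimes\begin{pmatrix}v_i&\sqrt{1-v_i^2}\\ \sqrt{1-v_i^2}&-v_i\end{pmatrix}$$

form a $2$-Lipschitz family on $[0,1/2]^n$. Apply Theorem 5.2(a) and (6).

Conversely, the Hadamard test and amplitude estimation [BHMT02] implement an $(\alpha/3,1/3)$-approximate oracle with $O(1/\alpha)$ queries. Apply Theorems 6.3 and 7.2 with $\varepsilon=\alpha/3$. ∎

## 8. Discussion

Approximate and exact oracles allow $k$-minimum finding at nearly the same query cost, but they can differ exponentially in the memory needed to represent the answer. The difference is governed by $K_{\rm w}$ for weak sets and by $K_{\rm s}$ for strong sets. Three questions remain.

- Can quantum records save the logarithmic factor lost in Theorem 5.2(b)?
- We did not bound the cost of computing a record. Can one of optimal size be found with $\widetilde O(\sqrt{nk})$ queries and decoded with few gates?
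- For $k=n/2$, $\alpha=\Theta(\varepsilon)$ and constant $\rho$, does consistent finding need $\omega(n)$ queries? Theorem 5.2(c) gives a logarithmic overhead only when each index is tested separately.

## A. Proof of Lemma 6.1

**The proxies.** We use Huber's location functional [Hub64]. Let $Y_i$ be the median of a constant number of oracle samples, so that $\Pr[|Y_i-v_i|\le\varepsilon]\ge0.99$. Let $\operatorname{clip}$ truncate to $[-4\varepsilon,4\varepsilon]$, and set

$$p_i(y)=\frac12+\frac{\mathbf E\operatorname{clip}(Y_i-y)}{8\varepsilon}.$$

A circuit with $O(1)$ queries accepts with probability $p_i(y)$.

The function $p_i$ is continuous and nonincreasing. For $y\in[v_i-3\varepsilon,v_i+3\varepsilon]$, accurate samples are not clipped, so $p_i$ decreases there at rate at least $0.99/(8\varepsilon)$.

At $y=v_i+1.05\varepsilon$, the expectation is at most $-0.99\cdot0.05\varepsilon+0.04\varepsilon<0$. In the same way, it is positive at $v_i-1.05\varepsilon$. Define $x_i$ as the solution of $p_i(x_i)=1/2$ between these two points. Then $p_i(y)-1/2$ has the sign of $x_i-y$, and

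$$|p_i(y)-1/2|\ge\tfrac19\min\{|x_i-y|/\varepsilon,1\}.\tag{7}$$

**Comparison.** We use the purifier of Belovs and Jeffery [BJ25, Corollary 1.6]. Given a circuit with acceptance probability $p$, it is a unitary $Q$ on $\mathbb C^2\oplus\mathcal L$ that makes $O(1)$ calls to the circuit and its inverse. If $p\ne1/2$, there is a vector $\xi\in\mathcal L$ with

$$Q(|0\rangle\oplus\xi)=|b\rangle\oplus\xi,\qquad\|\xi\|^2=O(1/|p-1/2|),$$

where $b$ indicates whether $p>1/2$.

Run it as in [BJY24]. Start in $N^{-1/2}\sum_{j=1}^N|j\rangle|0\rangle\oplus0$. In step $j$, apply $Q$ to the $j$-th copy of $\mathbb C^2$ together with $\mathcal L$. Only a finite-dimensional part of $\mathcal L$ is reached.

If we had started with $\xi/\sqrt N$ in $\mathcal L$, every step would restore that component and write $b$ into one copy. The actual state stays at distance $\|\xi\|/\sqrt N$ from this evolution. This has two consequences.

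- The final state is within $2\|\xi\|/\sqrt N$ of $N^{-1/2}\sum_j|j\rangle|b\rangle$.
- Each step acts on a component of squared norm at most $(1+4\|\xi\|^2)/N$. So the Las Vegas cost is $O(\min\{N,1+\|\xi\|^2\})$.

By (7), $\|\xi\|^2=O(1+\varepsilon/|x_i-y|)$. Taking $N$ to be a large multiple of $1+\varepsilon/\Delta$ proves the claims about $\mathsf{Compare}$. When $x_i=y$, the worst-case bound $O(N)$ suffices.

**Estimation.** The interval of length $4.1\varepsilon$ centered at $Y_i$ contains $x_i$ with probability at least $0.99$. While the current length $\ell$ exceeds $2\Delta$, compare $x_i$ with the midpoint using margin $\ell/4$. Keep the lower or upper three quarters of the interval accordingly. Output the final midpoint.

In the $j$-th step from the end, reduce the error to $2^{-j}/10$ by $O(j)$ repetitions. The total cost is

$$O\Big(1+\frac\varepsilon\Delta\sum_jj(3/4)^j\Big)=O(1+\varepsilon/\Delta),$$

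and the success probability is at least $0.89$. The median of $O(\log(1/\eta))$ runs fails with probability at most $\eta$. ∎

## B. Proof of the Upper Bound in Theorem 7.2

We perturb the proxies by exponential noise, an idea familiar from private selection [MT07]. We then find the $k$ smallest perturbed values exactly, by successive elimination [EMM06].

Let $M=\lceil\log_2(n/k)\rceil$, $w=\alpha/(4(M+1))$, and

$$B=\varepsilon k/w=\Theta\big(\varepsilon k\ln(n/k)/\alpha\big).$$

The seed consists of independent variables $G_i$ and $U_i$ for $i\in[n]$. Here $G_i\in\{0,\dots,M\}$ has $\Pr[G_i\le j]=2^{j-M}$ for $0\le j\le M$, and $U_i$ is uniform on $[0,1]$. Define

$$y_i=x_i+wG_i,\qquad z_i=y_i+wU_i.$$

We call the $z_i$ *keys*. They are distinct almost surely. The intended output is the set $S$ of indices of the $k$ smallest keys. It is strong for $v$ with tolerance $\alpha/4+2.1\varepsilon\le\alpha$.

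Let $R=\{i:y_i\le y_{(k)}+3w\}$. Since $z_{(k)}\le y_{(k)}+w$, this set contains every $i$ with $z_i\le z_{(k)}+2w$.

**Lemma B.1.** *There are integers $N_0=O(k+\log(1/\rho))$ and $D=O(\log(n/\rho))$, and a constant $0<c\le1$, such that the following hold with probability at least $1-\rho$.*

1. *$|R|<N_0$.*
2. *For every $g>0$, every interval of length $g$ holds at most $D(gN_0/w+2)$ keys with indices in $R$.*
3. *$z_{(k+1)}-z_{(k)}>g_0:=c\rho w/k$.*
4. *At most three keys are within $g_1:=c\sqrt\rho\,w/k$ of $z_{(k)}$.*

*Proof.* **Item 1.** Let $\Phi(y)=\mathbf E|\{i:y_i\le y\}|$. The law of $G_i$ gives $\Phi(y+w)\le2\Phi(y)+k$. For $2k\le N\le n$, let $y^*$ be the least $y$ with $\Phi(y)\ge N$. Four applications of the inequality, starting at $y^*-w$, give $\Phi(y^*+3w)\le16N+15k\le24N$.

By Chernoff bounds, $\Pr[y_{(k)}>y^*]\le e^{-N/8}$, and more than $48N$ of the $y_i$ are at most $y^*+3w$ with probability at most $e^{-8N}$. Therefore

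$$\Pr[|R|>48N]\le2e^{-N/8}.$$

This also holds trivially for $N>n$. Thus item 1 fails with probability at most $\rho/4$ for a suitable $N_0$, and $\mathbf E|R|^2=O(k^2)$.

**Item 2.** Condition on values of the $G_i$ for which item 1 holds. Divide the line into cells of length $w/N_0$. At most $N_0(N_0+1)$ cells can receive a key from $R$. Each cell receives at most one in expectation, so by independence it receives $D$ or more with probability at most $1/D!$. For a suitable $D$, a union bound makes the failure probability at most $\rho/4$.

**Items 3 and 4.** Let $1\le j\le k$, $b\in\{1,2\}$, $j+b\le n$ and $g\le w$. Suppose $z_{(j+b)}-z_{(j)}\le g$. Then some $b$-element set $A\subseteq R$ has all its keys in $[\tau_A,\tau_A+g]$, where $\tau_A$ is the $j$-th smallest key outside $A$.

Given the $G_i$, the number $\tau_A$ is independent of $(U_i)_{i\in A}$. Hence

$$\Pr[z_{(j+b)}-z_{(j)}\le g]\le\mathbf E|R|^b\,(g/w)^b=O\big((kg/w)^b\big).$$

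Apply this with $(j,b,g)$ equal to $(k,1,g_0)$, $(k,2,g_1)$ and $(k-2,2,g_1)$, omitting any triple whose ranks are out of range. For small $c$, the total failure probability is at most $\rho/2$. ∎

Fix a seed satisfying the lemma. Since the seed is known, $\mathsf{Estimate}$ also estimates keys. Note that $\varepsilon/w=O(\log n)$.

**Step 1: find candidates.** If $N_0\ge n$, let $P=[n]$. Otherwise, run the algorithm of [GJW24] on the keys, rescaled to $[0,1]$, with an oracle whose precision is a small multiple of $w$. With probability $0.9$, it returns a strong $(N_0,w)$-approximate minimum index set $P$ for the keys, using $\widetilde O(\sqrt{nk})$ queries.

Then $S\subseteq P$. Otherwise every key in $P$ would be at most $z_{(k)}+w$, so $P\subseteq R$, contrary to item 1.

**Step 2: eliminate.** Initially every index of $P$ is undecided. Run the following round for $\Delta=w/4,w/8,\dots$, ending with the first $\Delta\le g_1/4$.

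1. Estimate every undecided key within $\Delta$.
2. Let $k'$ be $k$ minus the number of accepted indices, and let $\tau$ be the $k'$-th smallest estimate.
3. Accept indices with estimates below $\tau-2\Delta$, and reject those with estimates above $\tau+2\Delta$.

At logarithmic overhead, all these estimates are accurate with probability $0.9$. In that event, induction shows that $z_{(k)}$ is always the $k'$-th smallest undecided key. Indeed, this invariant gives $|\tau-z_{(k)}|\le\Delta$. Accepted keys are then strictly below $z_{(k)}$ and rejected keys are strictly above it, which preserves the invariant.

The keys that survive a round are within $4\Delta\le w$ of $z_{(k)}$, so their indices lie in $R$. By item 2, and by $|P|\le N_0$ for the first round, the round with parameter $\Delta$ costs

$$\widetilde O\big((1+\Delta N_0/w)(1+\varepsilon/\Delta)\big)=\widetilde O(k+B/\sqrt\rho)$$

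queries. There are $O(\log(k/\rho))$ rounds.

**Step 3: decide the rest.** By item 4, at most three indices remain. Estimate their keys within $g_0/3$, each with failure probability $0.01$, and fill the remaining places with the smallest estimates. By item 3, the result is $S$. This step costs $O(1+B/\rho)$ queries.

The three steps succeed together with probability at least $0.77$. If $\Gamma$ is the polylogarithmic factor from Step 2, then $B\Gamma/\sqrt\rho\le B/\rho+B\Gamma^2$. Since $B=O(\sqrt{nk})$, the total cost is $\widetilde O(\sqrt{nk})+O(B/\rho)$. Stopping the algorithm when it exceeds this budget makes the bound hold for every seed and every run. ∎
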